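# A Short Proof of Consistency for Nonparametric Multi Change Point Detection in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Banerjee, Lei and Mehrotra (2026) asserts that minimising a penalised clustering variance recovers the number and locations of the change points in a Markovian sequence. We give an elementary proof of this consistency result. It compares the optimal fit with one local modification of itself, and needs no empirical process theory, no induction and no classification of the estimated segments. The printed statement is false and needs three corrections: the localisation radius must diverge, and both the spacing and the penalty must be at least of order $\log n$. We show by counterexample that none of these can be omitted. Our corrected theorem is otherwise stronger than the original. For $K_n$ changes, the radius drops from more than $K_n^3$ to order $\log K_n$, and no upper bound on $K_n$ need be known.

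## 1 INTRODUCTION

Change point analysis, which goes back to Page (1954), asks where the law of a data sequence changes. Banerjee, Lei and Mehrotra (2026), henceforth BLM, study this question when the data are pieces of regenerating Markov chains and neither the stationary laws nor the number of pieces is known.

Let $X_1,\dots,X_n\in[0,1]$ be the data. Write $\hat F_I$ for the empirical distribution function over an interval $I$ of time points, and $\hat F_n$ for that of the whole sample. A set $T\subseteq\{1,\dots,n-1\}$ of candidate change points cuts time into $|T|+1$ intervals $I$. Its clustering variance is
$$
R_n(T)=\sum_I |I|\int \hat F_I(1-\hat F_I)\,d\hat F_n. \tag{1.1}
$$
The estimator minimises $R_n(T)+\zeta_n|T|$.

Our proof starts from the fact that (1.1) is the residual sum of squares of a piecewise constant fit in $L^2(\hat F_n)$. In each true segment we mark an *anchor*, a time at which the optimal fit is closest to the truth. We then extend the fitted values at two consecutive anchors until they meet at the true change point. This creates no jump at the anchors and moves no fitted value further from the truth, so it costs very little. Optimality therefore allows only one jump between the anchors, and the same comparison locates that jump.

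The contributions are as follows.

- **A short proof of consistency.** The anchor argument (Lemma 1) gives the number and the locations of the changes together (Theorem 2).
- **An elementary DKW inequality.** The only concentration bound needed is a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, which we derive from Doob's inequality (Theorem 1). It implies the DKW inequality of BLM.
- **The necessary corrections.** Proposition 1 shows that BLM's statement cannot be proved as printed, and that each of our three added conditions is needed.

*Organisation.* §2 reviews earlier work and §3 fixes the model. The results are in §4, followed by a note on computation in §5 and conclusions in §6. Appendix A contains the complete proofs.

## 2 BACKGROUND AND RELATED RESEARCH

BLM follow the scheme of Zou et al. (2014) for independent data. They obtain a DKW inequality from covering numbers, the block Rademacher complexities of Bertail and Portier (2019), and the tail inequality of Adamczak (2008). Consistency is then argued through six lemmas and an induction on the number of change points.

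Penalised least squares under dependence was studied by Lavielle and Moulines (2000). Reading a nonparametric criterion as least squares in a Hilbert space is the idea behind kernel change point detection (Arlot et al., 2019). Garreau and Arlot (2018) prove its consistency for independent data, with a penalty and an error bound proportional to the number of segments. Jia and Diaz-Rodriguez (2026) treat $m$-dependent data.

The closest predecessor of Lemma 1 is Theorem 3 of Wang et al. (2020). For independent real observations it allows a penalty of order $\log n$, whatever the number of changes. Its proof treats separately the estimated segments containing zero, one, two, or more true changes. Localisation at order $\log K_n$ is known for changes in mean (Cho and Kirch, 2022; Verzelen et al., 2023).

Testing a jump-penalised minimiser against local modifications is a standard technique, and our inequality (A.2) is a familiar instance (cf. Boysen et al., 2009). Weinmann et al. (2015) remove surplus jumps interval by interval in a deterministic $L^1$ problem. The step we have not seen elsewhere is the choice of anchors, which removes the case analysis.

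We claim no novelty for the method behind Theorem 1, which combines the usual regeneration decomposition with the Glivenko–Cantelli grid. See Dedecker and Gouëzel (2015) for general sub-Gaussian bounds, and Jerison (2026) for a data-dependent DKW inequality. None of the results in this section is used in our proofs.

## 3 PROBLEM STATEMENT

**Data generating process.** Let $0=\tau_0<\tau_1<\dots<\tau_{K_n+1}=n$. All time intervals are sets of integers. On the true segment $S_k=(\tau_{k-1},\tau_k]$, the data are the first $|S_k|$ states of a Markov chain on $[0,1]$ with stationary distribution function $F_k$. Different segments may depend on one another arbitrarily. The minimal spacing is $\beta_n=\min_k|S_k|$.

**Estimators.** For an upper bound $\bar K\ge K_n$, put
$$
\mathcal G_n(L)\in\operatorname*{argmin}_{|T|=L}R_n(T),\qquad
\mathrm{BIC}_L=R_n(\mathcal G_n(L))+L\zeta_n,\qquad
\hat K_n\in\operatorname*{argmin}_{L\le\bar K}\mathrm{BIC}_L .
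$$
Ties are broken arbitrarily. The bound $\bar K$ may depend on $n$, and the vacuous choice $\bar K=n-1$ is allowed. Let $\mathcal C_{K_n}(\delta)$ be the family of sets $\{\tau_1'<\dots<\tau'_{K_n}\}$ with $|\tau_k'-\tau_k|\le\delta$ for all $k$.

We write $\|g\|^2=\int g^2\,d\hat F_n$. This norm is random, but it always satisfies $\|g\|\le\|g\|_\infty$.

## 4 THEORETICAL RESULTS

### 4.1 DKW Inequality for Regenerating Markov Chains

Let $(Y_i)_{i\ge1}$ be a $\psi$-irreducible chain with stationary law $\pi$ and an accessible atom, possibly after Nummelin splitting. Its visits $\rho(1)<\rho(2)<\cdots$ to the atom are the *regeneration times*. The stretches of the path over $(\rho(j),\rho(j+1)]$ are the *blocks*, and $\ell=\rho(2)-\rho(1)$ is a block length.

We use two textbook facts. By the strong Markov property, the blocks following a stopping time at which the chain is in the atom are i.i.d. and independent of the past. By Kac's formula, the expected number of visits to a set $B$ during a block is $\pi(B)\,\mathbb E\ell$ (Meyn and Tweedie, 2009, Chapter 10).

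**Assumption 1.** For some $b>0$, we have $\mathbb E e^{\ell/b}\le2$ and $\mathbb E e^{\rho(1)/b}\le 2$.

This is BLM's exponential moment condition in Orlicz form. They also take both Orlicz norms to be finite, after their equation (4.3). Remark 1 in §A.3 weakens the condition on $\rho(1)$.

**Theorem 1.** *Under Assumption 1, for integers $s\ge0$ and $m\ge1$, let*
$$
Z=\sup_u\Big|\frac1m\sum_{i=s+1}^{s+m}\mathbb 1[Y_i\le u]-\pi([0,u])\Big|.
$$
*Then for all $t>0$,*
$$
\mathbb P(Z>t)\le3\sqrt m\,\exp\Big(-\frac{mt^2}{64b^2}\Big).
$$

For $m\ge2$, any probability $p$ satisfies $p\le p^{1/(2\log m)}$, and $(3\sqrt m)^{1/(2\log m)}\le3$. This gives BLM's Theorem 1, with separate constants in front and in the exponent, as in their proof.

**Corollary 1.** *For $m\ge2$, we have $\mathbb P(Z>t)\le3\exp\big(-mt^2/(128b^2\log m)\big)$.*

### 4.2 Change Point Detection

The following are BLM's modelling assumptions. As in their proof, the constants do not depend on $n$. We do not need the $F_k$ to be continuous.

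**Assumption 2.** The chain on every segment satisfies Assumption 1 with the same $b$.

**Assumption 3.** $\beta_n\to\infty$, and $\|\hat F_n-F\|_\infty\to0$ in probability for some distribution function $F$.

**Assumption 4.** For some $\eta>0$, we have $\int(F_k-F_{k+1})^2\,dF\ge\eta$ for all $1\le k\le K_n$.

BLM's Theorem 2 supposes that
$$
K_n^3(\log K_n)^2(\log\delta_n)^2/\delta_n=O(1),\qquad \delta_n/\beta_n\to0. \tag{4.1}
$$
It asserts that $\mathbb P(\mathcal G_n(K_n)\in\mathcal C_{K_n}(\delta_n))\to1$. It also asserts that $\mathbb P(\hat K_n=K_n)\to1$ when $\zeta_n$ is a constant multiple of $\bar K^3(\log\bar K)^2(\log\beta_n)^2/\beta_n$, a penalty that tends to zero for fixed $\bar K$. Both assertions fail as printed, even for independent data.

**Proposition 1.** *Each of the following occurs for independent observations with continuous laws satisfying Assumptions 2–4 and (4.1).*

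*(a) $K_n=1$, $\beta_n\sim n/2$ and $\delta_n$ is any given constant, but $\mathbb P(\mathcal G_n(1)\in\mathcal C_1(\delta_n))\not\to1$.*

*(b) $K_n=2$, $\beta_n=\lfloor\frac12\log_2n\rfloor$ and $\delta_n=\sqrt{\beta_n}$, but $\mathbb P(\mathcal G_n(2)\in\mathcal C_2(\delta_n))\to0$.*

*(c) $K_n=1$ and $\beta_n\sim n/2$, but $\mathbb P(\hat K_n=1)\to0$ whenever $\bar K\ge3$ and $0<\zeta_n\le(\log n)/100$.*

*Parts (a) and (b) remain true with any other estimator in place of $\mathcal G_n$.*

A correct general statement must therefore have $\delta_n\to\infty$, and must have $\beta_n$ and $\zeta_n$ at least of order $\log n$. In BLM the factor $\log n$ is lost in their Lemma 3, which is proved for windows of length $\delta_n$ but applied to whole segments.

**Theorem 2.** *Let Assumptions 2–4 hold and put $\kappa=2^{16}b^2$. Suppose that*
$$
\beta_n\ge\frac{288\,\kappa}{\eta}\log n\quad\text{for large }n,\qquad K_n\,e^{-\eta\delta_n/\kappa}\to0. \tag{4.2}
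$$
*Then*
$$
\mathbb P\big(\mathcal G_n(K_n)\in\mathcal C_{K_n}(\delta_n)\big)\to1 .
$$
*Furthermore, $\mathbb P(\hat K_n=K_n)\to1$ for every $\bar K\ge K_n$ and every penalty satisfying*
$$
\kappa\log n\le\zeta_n\le\eta\beta_n/288. \tag{4.3}
$$

If $\delta_n\to\infty$, then (4.1) gives $K_n=O(\delta_n^{1/3})$, which implies the second condition in (4.2). Thus Theorem 2 covers every diverging radius that BLM allow. For independent data, $\rho(1)=\ell=1$, and we obtain the corrected form of their Corollary 2.

**Corollary 2.** *If the data are i.i.d. within each segment, Theorem 2 holds with the universal constant $b=1/\log2$.*

**Tightness.** By Proposition 1(b), the spacing condition is sharp up to its constant. For bounded $K_n$, every diverging $\delta_n$ is admissible, so the localisation error is $O_P(1)$. By Proposition 1(a), a fixed radius cannot be achieved with probability tending to one.

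**Choice of penalty.** The lower end of (4.3) has the right order by Proposition 1(c). So does the upper end: since $R_n(\emptyset)\le n/4$, a penalty above $n/4$ forces $\hat K_n=0$ even when $\beta_n\sim n/2$. The penalty $(\log n)^{2+c}$, which BLM recommend in practice, is admissible whenever it is $o(\beta_n)$.

**Sketch of Proof of Theorem 2.**

1. Theorem 1 and a union bound make the noise small relative to $\zeta_n$ on every interval inside a true segment.
2. Resetting a constant piece of the optimal fit to its anchor value then costs at most $0.4\zeta_n$.
3. If there are $p$ jumps between consecutive anchors, at most $p$ resets remove $p-1$ jumps. Hence $p\le1$.
4. Consecutive anchor values differ, so $p=1$. The same reset moves this jump to the true change point, and it would improve the fit if the jump were far away.

## 5 COMPUTATION

Since (1.1) is additive over intervals, the standard optimal partitioning recursion minimises $R_n(T)+\zeta_n|T|$ exactly, with $O(n^2)$ evaluations of an interval cost (see Killick et al., 2012). BLM's integer programmes also require each estimated segment to have length at least three. When $\delta_n/\beta_n\to0$, every member of $\mathcal C_{K_n}(\delta_n)$ eventually meets this requirement, so Theorem 2 covers those programmes too.

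## 6 CONCLUSION

Consistency of the clustering variance estimator follows from one local comparison and an elementary tail bound. The comparison involves only one true change at a time, which is why $K_n$ appears in neither the penalty nor the spacing condition.

**Limitations and future outlook.** Our constants are not optimised and should not be used for tuning. The spacing condition is sharp in the worst case only, and we do not treat special configurations, such as a single change, in which shorter segments may be detectable. The weighted risk discussed by BLM is also not covered, because its norm is not dominated by the supremum norm.

## References

- Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* 13.
- Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. *J. Mach. Learn. Res.* 20.
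- Banerjee, I., Lei, J. and Mehrotra, S. (2026). Nonparametric multi change point detection for Markov chains via adaptive clustering. arXiv:2607.12369.
- Bertail, P. and Portier, F. (2019). Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis–Hastings. *Bernoulli* 25.
- Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.* 37.
- Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.* 74.
- Dedecker, J. and Gouëzel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* 20.
- Garreau, D. and Arlot, S. (2018). Consistent change-point detection with kernels. *Electron. J. Stat.* 12.
- Jerison, D. (2026). A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.
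- Jia, M. and Diaz-Rodriguez, J. (2026). Unsupervised text segmentation via kernel change-point detection on sentence embeddings. arXiv:2601.18788.
- Killick, R., Fearnhead, P. and Eckley, I. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.
- Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.* 21.
- Meyn, S. and Tweedie, R. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.
- Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.* 14. Numbering as in arXiv:1810.09498.
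- Weinmann, A., Storath, M. and Demaret, L. (2015). The $L^1$-Potts functional for robust jump-sparse reconstruction. *SIAM J. Numer. Anal.* 53.
- Zou, C., Yin, G., Feng, L. and Wang, Z. (2014). Nonparametric maximum likelihood approach to multiple change-point problems. *Ann. Statist.* 42.

## A Proofs

### A.1 Proof of Theorem 2

The theorem rests on one deterministic lemma, proved in §A.2.

**Lemma 1.** *Let $\zeta,\Delta>0$ satisfy $144\zeta\le\beta_n\Delta^2$. Suppose that*

*(D1) $\|F_k-F_{k+1}\|\ge\Delta$ for all $1\le k\le K_n$;*

*(D2) $|J|\,\|\hat F_J-F_k\|^2\le\zeta/256$ for all $k$ and all intervals $J\subseteq S_k$.*

*Then every minimiser $T$ of $R_n(T)+\zeta|T|$ has exactly $K_n$ points $\hat\tau_1<\dots<\hat\tau_{K_n}$. Moreover, if $\hat\tau_k\ne\tau_k$, then the interval $J=(\tau_k\wedge\hat\tau_k,\ \tau_k\vee\hat\tau_k]$ lies in a single true segment $S_l$, and $\|\hat F_J-F_l\|>\Delta/4$.*

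Take $\Delta^2=\eta/2$, and let $\zeta=\zeta_n$ satisfy (4.3), so that $144\zeta\le\beta_n\Delta^2$. The first assertion of the theorem does not involve the penalty, so for it we may choose $\zeta=\eta\beta_n/288$. We check that three events have probability tending to one.

*Condition (D1).* A nondecreasing $g:[0,1]\to[0,1]$ is an average of indicators of half-lines, namely $g=\int_0^1\mathbb 1[g>v]\,dv$. Hence $|\int g\,d(\hat F_n-F)|\le\|\hat F_n-F\|_\infty$. Applying this to $F_k^2$, $F_{k+1}^2$ and $F_kF_{k+1}$ gives
$$
\min_k\|F_k-F_{k+1}\|^2\ge\eta-4\|\hat F_n-F\|_\infty .
$$
By Assumption 3, (D1) holds with probability tending to one.

*Condition (D2).* There are at most $n^2$ intervals. By Theorem 1 with $t^2=\zeta/(256|J|)$, (D2) fails with probability at most
$$
3n^{5/2}\exp\big(-\zeta/(2^{14}b^2)\big)\le3n^{-3/2}.
$$

*No long, noisy interval adjoins a change.* For each $m$, at most $2K_n$ intervals $J$ of the form $(\tau_k-m,\tau_k]$ or $(\tau_k,\tau_k+m]$, with $1\le k\le K_n$, lie in a single segment $S_l$. By Theorem 1, the probability that some such interval has $m>\delta_n$ and $\|\hat F_J-F_l\|>\Delta/4$ is at most
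$$
6K_n\sum_{m>\delta_n}\sqrt m\,e^{-32\eta m/\kappa}=O\big(K_ne^{-\eta\delta_n/\kappa}\big)\to0 .
$$

On these three events, Lemma 1 shows that every minimiser of $R_n(T)+\zeta|T|$ has $K_n$ points and belongs to $\mathcal C_{K_n}(\delta_n)$. Thus $\mathrm{BIC}_{K_n}<\mathrm{BIC}_L$ for all $L\neq K_n$, so $\hat K_n=K_n$. It also follows that $\mathcal G_n(K_n)$ is one of these minimisers, so it belongs to $\mathcal C_{K_n}(\delta_n)$. ∎

### A.2 Proof of Lemma 1

Let $y_i=\mathbb 1[X_i\le\cdot\,]\in L^2(\hat F_n)$. Since $y_i^2=y_i$, every interval $J$ and every $c\in L^2(\hat F_n)$ satisfy
$$
\sum_{i\in J}\|y_i-c\|^2=|J|\int\hat F_J(1-\hat F_J)\,d\hat F_n+|J|\,\|\hat F_J-c\|^2. \tag{A.1}
$$
For a sequence $g=(g_1,\dots,g_n)$ in $L^2(\hat F_n)$, call $i$ a *jump* if $g_i\ne g_{i+1}$. Let $T_g$ be the set of jumps, and put
$$
\Phi(g)=\sum_{i=1}^n\|y_i-g_i\|^2+\zeta|T_g| .
$$
Given a minimiser $T$, let $f$ equal $\hat F_I$ on each interval $I$ cut out by $T$. By (A.1), for every $g$,
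$$
\Phi(f)\le R_n(T)+\zeta|T|\le R_n(T_g)+\zeta|T_g|\le\Phi(g).
$$
So $f$ minimises $\Phi$, and taking $g=f$ shows that $T_f=T$.

A *cell* is an interval $J$ inside one true segment on which $f$ has a constant value $f_J$. The *anchor* $a_k$ is a time $i\in S_k$ that minimises $\|f_i-F_k\|$. Put $c_k=f_{a_k}$.

**Step I: resetting a cell to its anchor value is cheap.** Let $J\subseteq S_k$ be a cell. Replacing $f$ by $\hat F_J$ on $J$ creates at most two jumps. By optimality and (A.1),
$$
x:=\sqrt{|J|}\,\|\hat F_J-f_J\|\le\sqrt{2\zeta}. \tag{A.2}
$$
The choice of anchor gives $\|F_k-c_k\|\le\|F_k-f_J\|$, and therefore
$$
\|\hat F_J-c_k\|\le\|\hat F_J-F_k\|+\|F_k-f_J\|\le2\|\hat F_J-F_k\|+\|\hat F_J-f_J\| .
$$
By (A.1) and (D2), replacing $f_J$ by $c_k$ raises the sum of squares by at most
$$
\big(x+\sqrt\zeta/8\big)^2-x^2\le\Big(\frac{\sqrt2}4+\frac1{64}\Big)\zeta<0.4\,\zeta .
$$

**Step II: there is at most one jump between consecutive anchors.** Suppose $f$ has $p$ jumps in $[a_k,a_{k+1})$. Define
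$$
g=c_k\ \text{ on }[a_k,\tau_k],\qquad g=c_{k+1}\ \text{ on }(\tau_k,a_{k+1}],\qquad g=f\ \text{ elsewhere}. \tag{A.3}
$$
The $p$ jumps and $\tau_k$ cut $[a_k,a_{k+1}]$ into at most $p+2$ cells. The two cells containing the anchors are unchanged, so at most $p$ cells are reset. Also, $g$ has at most one jump in $[a_k,a_{k+1})$, and the same jumps as $f$ elsewhere. By Step I,
$$
0\le\Phi(g)-\Phi(f)\le0.4\,p\zeta-(p-1)\zeta ,
$$
so $p\le1$.

Similarly, if $f$ has $p$ jumps in $[1,a_1)$, resetting $[1,a_1]$ to $c_1$ gives $0\le0.4\,p\zeta-p\zeta$, so $p=0$. The same holds for $[a_{K_n+1},n)$.

**Step III: there is exactly one.** By Step II, $f$ jumps at most once on each side of $a_k$ within $S_k$. Hence $S_k$ contains a cell $J$ with $|J|\ge\beta_n/3$. By (A.2) and (D2),
$$
\|c_k-F_k\|\le\|f_J-F_k\|\le\Big(\sqrt2+\frac1{16}\Big)\sqrt{\frac{3\zeta}{\beta_n}}<3\sqrt{\frac\zeta{\beta_n}}\le\frac\Delta4 . \tag{A.4}
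$$
With (D1), this gives $c_k\ne c_{k+1}$. So $f$ has exactly one jump $\hat\tau_k$ in each $[a_k,a_{k+1})$, and $|T|=K_n$.

**Step IV: location.** Suppose $\hat\tau_k>\tau_k$; the other case is symmetric. Then $J=(\tau_k,\hat\tau_k]\subseteq S_{k+1}$. The sequence $g$ in (A.3) has as many jumps as $f$. It differs from $f$ only on $J$, where $c_{k+1}$ replaces $c_k$. Optimality and (A.1) give $\|\hat F_J-c_k\|\le\|\hat F_J-c_{k+1}\|$. Writing $\varepsilon=\|\hat F_J-F_{k+1}\|$ and using (D1) and (A.4), we get
$$
\tfrac34\Delta-\varepsilon<\|\hat F_J-c_k\|\le\|\hat F_J-c_{k+1}\|<\varepsilon+\tfrac14\Delta .
$$
Hence $\varepsilon>\Delta/4$. ∎

### A.3 Proof of Theorem 1

Put $x=mt/4$ and $z=mt^2/(64b^2)$. We may assume $t\le1$ and $z\ge1$, since otherwise the bound is trivial. Also $b\ge1$, because $\ell\ge1$.

**Step I: the incomplete blocks.** Let $\sigma(r)$ be the first regeneration time at or after $r\ge0$. If $\sigma(r)-r>x$, then either $\rho(1)>x$, or for some $j\ge1$ a regeneration at time $r-j$ is followed by a block longer than $x+j$. By Markov's inequality,
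$$
\mathbb P(\sigma(r)-r>x)\le\sum_{j\ge0}2e^{-(x+j)/b}\le2(1+b)e^{-x/b}\le4b\,e^{-z}. \tag{A.5}
$$

**Step II: the complete blocks.** Fix a Borel set $B$ and let $h=\mathbb 1_B-\pi(B)$. Let $W_j$ be the sum of $h$ over the $j$-th block after $\sigma(s)$. The $W_j$ are i.i.d., centred by Kac's formula, and bounded in absolute value by the block lengths. For $|\theta|\le1/b$,
$$
\mathbb Ee^{\theta W_1}\le1+\theta^2b^2\sum_{r\ge2}\frac{\mathbb E(\ell/b)^r}{r!}\le1+\theta^2b^2 .
$$
Apply Doob's maximal inequality to the submartingales $e^{\pm\theta(W_1+\dots+W_j)}$ with $\theta=t/(8b^2)$. This gives
$$
\mathbb P\Big(\max_{j\le m}|W_1+\dots+W_j|>x\Big)\le2e^{-\theta x+m\theta^2b^2}=2e^{-z}. \tag{A.6}
$$
The interval $(\sigma(s),\sigma(s+m)]$ consists of at most $m$ blocks, one for each regeneration in $[s,s+m)$. Since $|h|\le1$, outside the event in (A.6) and the events in (A.5) for $r=s$ and $r=s+m$, we have
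$$
\Big|\frac1m\sum_{i=s+1}^{s+m}h(Y_i)\Big|\le\frac{3x}m=\frac{3t}4 . \tag{A.7}
$$

**Step III: the supremum.** Let $q=\lceil4/t\rceil$ and $u_j=\min\{u:\pi([0,u])\ge j/q\}$ for $1\le j<q$. Consider the sets $[0,u_j]$ and $[0,u_j)$, of which there are at most $8/t$. After adding $\emptyset$ and $[0,1]$, every $[0,u]$ lies between two of these sets whose $\pi$-masses differ by at most $1/q\le t/4$. So if (A.7) holds for all of them, then $Z\le t$. The events in (A.5) do not depend on $B$, and therefore
$$
\mathbb P(Z>t)\le\Big(8b+\frac{16}t\Big)e^{-z}\le\frac{24b}te^{-z}=3\sqrt{\frac mz}\,e^{-z}\le3\sqrt m\,e^{-z}.\qquad∎
$$

**Remark 1.** The moment condition on $\rho(1)$ was used only to exclude $\rho(1)>mt/4$. Every nontrivial application in §A.1 has $mt\ge\min(\zeta/256,\ \delta_n\Delta/4)$. In Theorem 2 it therefore suffices that the largest first regeneration time over all segments be $o_P(\min(\zeta,\delta_n))$. When $\delta_n\to\infty$, this holds for any fixed finite family of chains and initial laws that reach their atoms almost surely.

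### A.4 Proof of Proposition 1

Let $U$ and $V$ be the uniform laws on $[0,1]$ and $[0,\frac12]$, so that $V\le2U$ as measures. All observations below are independent, with law $U$ or $V$. Assumptions 2–4 hold with limit law $(U+V)/2$ in (a) and (c), and $U$ in (b). Parts (a) and (b) are standard change of measure arguments (cf. Wang et al., 2020, Lemmas 1 and 2).

**(a)** Let $\delta_n=\delta$ and fix an integer $d>2\delta$. Let the law change from $U$ to $V$ at time $\lfloor n/2\rfloor$ under $\mathbb P$, and at time $\lfloor n/2\rfloor-d$ under $\mathbb P'$. Then $\mathbb P'\le2^d\,\mathbb P$. Let $E$ and $E'$ be the events that the estimate is within $\delta$ of the respective change point. They are disjoint, so $\mathbb P'(E')\le2^d(1-\mathbb P(E))$. Hence $\mathbb P(E)$ and $\mathbb P'(E')$ cannot both tend to one.

**(b)** Let $N=\lfloor n/\beta_n\rfloor-2$. For $1\le j\le N$, let $\mathbb P_j$ use $V$ on $(j\beta_n,(j+1)\beta_n]$ and $U$ elsewhere. Let $\mathbb P_0$ use $U$ throughout. For large $n$, the events $E_j=\{|\hat\tau_1-j\beta_n|\le\delta_n\}$ are disjoint, so some $j$ has $\mathbb P_0(E_j)\le1/N$. For that $j$,
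$$
\mathbb P_j(E_j)\le2^{\beta_n}/N\le\sqrt n/N\to0 .
$$
If the three laws are required to be pairwise distinct, use the uniform law on $[0,1-n^{-2}]$ on the last segment. This changes every probability by at most $1/n$.

**(c)** Use $\mathbb P$ from (a), and let $m=\lfloor\frac18\log_2n\rfloor$. Divide the first segment into windows of length $2m$, discarding any remainder. Call a window *marked* if its first half $J$ has all observations below $\frac14$ and its second half $J'$ has all observations above $\frac34$. Windows are marked independently with probability $16^{-m}\ge n^{-1/2}$. So at least two are marked, with probability tending to one.

If also $\hat K_n=1$, then some marked window is not cut by the estimated change point, and the fit $f$ is constant on it. Since $\bar K\ge3$, two more jumps are permitted, so (A.2) holds for both $J$ and $J'$. The triangle inequality gives
$$
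m\,\|\hat F_J-\hat F_{J'}\|^2\le8\zeta_n\le0.08\log n .
$$
But $\hat F_J-\hat F_{J'}=1$ on $[\frac14,\frac34]$, and the empirical mass of this set tends to $\frac12$. The left side is therefore at least $(1-o_P(1))\log n/(16\log2)$. Since $1/(16\log2)>0.09$, it follows that $\mathbb P(\hat K_n=1)\to0$. ∎
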